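# A Factor-Two Threshold for Deterministic Distance-2 Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an $n$-node network of maximum degree $\Delta$, and let $D$ be the maximum degree of $G^2$; both are known to the nodes. For fixed $\epsilon\in(0,1)$, a simple randomized CONGEST algorithm finds a distance-2 coloring with $(1+\epsilon)D$ colors in $O(\log n)$ rounds. We show that deterministic algorithms need $\Omega(n/\log n)$ rounds in the worst case, even with $(2-\epsilon)D$ colors. The factor 2 is sharp: we give a deterministic algorithm that uses $2D+1$ colors and runs in $O(\sqrt D\log D)+\operatorname{polylog} n$ rounds. We also show that $\Delta^2+1$ colors can be reached deterministically in $\operatorname{polylog} n$ rounds.

## 1 Introduction

In most work on distributed coloring, two nodes that must receive different colors can talk to each other directly. Distance-2 coloring is the simplest problem in which they cannot. A *d2-coloring* of $G=(V,E)$ is a proper coloring of the square $G^2$, which joins all pairs of nodes at distance at most 2. Such nodes are *d2-neighbors*.

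The computation takes place on $G$, in the CONGEST model. The $n$ nodes have distinct $O(\log n)$-bit identifiers and work in synchronous rounds. In a round, each edge carries $O(\log n)$ bits in each direction.

Halldórsson, Kuhn, Maus and Nolin [HKMN20] gave a randomized $O(\log n)$-round algorithm with $\Delta^2+1$ colors, although nodes lack the bandwidth to learn the colors of their d2-neighbors. Their palette reserves one color for every *path* of length at most 2 leaving a node. When two paths have the same endpoint, a color is left over. Their analysis relies on this: the difficult nodes are those with few spare colors, and these have few duplicate paths.

The sequential greedy algorithm only needs one color for every *d2-neighbor*. It uses $D+1$ colors, where $D=\Delta(G^2)$ lies between $\Delta$ and $\Delta^2$. The saving can be quadratic. In unit disk graphs, for example, $D=O(\Delta)$.

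Randomized algorithms obtain this saving at little cost. With $(1+\epsilon)D$ colors, trying a uniformly random color succeeds with probability $\Omega(\epsilon)$, so $O(\epsilon^{-1}\log n)$ rounds suffice with high probability. Even $D+1$ colors take only $\operatorname{polylog} n$ rounds. Indeed, in the distributed palette sparsification algorithm of [FGHKN24], a node talks only to the $\operatorname{polylog} n$ neighbors whose sampled colors meet its own. On $G^2$, the intermediate nodes can identify these pairs and relay their messages. We ask what happens without randomness:

> *How many colors must a deterministic algorithm pay for not knowing which 2-paths lead to the same node?*

Our answer is that, to beat near-linear time, a factor of two is both necessary and sufficient.

**Distance-2 coloring.** Halldórsson, Kuhn and Maus [HKM20] gave the first polylogarithmic randomized CONGEST algorithm with $\Delta^2+1$ colors. After [HKMN20], Flin, Halldórsson and Nolin reduced the time to $O(\log^6\log n)$ [FHN23] and then to $O(\log^4\log n)$ [FHN24]. Both of these papers identify the counting of distinct d2-neighbors as an obstacle, and work with path counts instead.

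Deterministically, [HKM20] achieves $(1+\epsilon)\Delta^2$ colors in $\operatorname{polylog} n$ rounds and $\Delta^2+1$ colors in $O(\Delta^2+\log^* n)$ rounds. Barenboim and Goldenberg [BG23] achieve $O(\Delta^2)$ colors in $O(\Delta\log\Delta+\log\Delta\log^* n)$ rounds. They remove duplicate paths in a preprocessing step of $O(\Delta)$ rounds. All deterministic bounds that we know for exactly $\Delta^2+1$ colors are at least linear in $\Delta$.

The closest lower bounds concern verifying distance-3 colorings [FHN20] and coloring virtual graphs whose embedding has high congestion [FHN24]. Neither applies here, as a d2-coloring can be verified in one round. We are not aware of earlier work on the deterministic complexity for palettes of size $O(D)$.

### 1.1 Contributions

Coloring with $K$ colors means using the palette $\{1,\dots,\lfloor K\rfloor\}$. Throughout, the nodes know $n$, $\Delta\ge2$ and $D$. Our main result is a lower bound.

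**Theorem 1.1.** *For every $\epsilon\in(0,1)$ there are $c,D_0>0$ such that the following holds for all $D\ge D_0$ and $n\ge4D$. A deterministic CONGEST algorithm that d2-colors all connected bipartite $n$-node graphs with $\Delta(G^2)=D$ using $(2-\epsilon)D$ colors needs at least $cD/\log n-1$ rounds. For $D=\lfloor n/4\rfloor$, this is $\Omega(n/\log n)$.*

At the factor 2, the complexity drops polynomially.

**Theorem 1.2.** *There is a deterministic CONGEST algorithm that d2-colors every graph with $2D+1$ colors in $O(\sqrt D\log D+\log^5D\log^3n)$ rounds.*

The coloring routine behind Theorem 1.2 has two further consequences. The palette of [HKMN20] can be reached in polylogarithmic time without randomness. Also, since $\Delta\le D$, Theorem 1.1 is tight up to polylogarithmic factors.

**Theorem 1.3.** *There are deterministic CONGEST algorithms that d2-color every graph*

1. *with $\Delta^2+1$ colors in $O(\log^5\Delta\log^3n)$ rounds;*
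2. *with $D+1$ colors in $O(\Delta+\log^5D\log^3n)$ rounds.*

In terms of $n$ alone, the picture is as follows.

| Colors | Deterministic rounds |
|---|---|
| from $D+1$ to $(2-\epsilon)D$ | $\Omega(n/\log n)$ and $O(n)$ |
| $2D+1$ | $O(\sqrt n\log n)$ |
| $\Delta^2+1$ | $O(\log^8 n)$ |

We have not optimized the logarithmic factors, and we do not know whether the $\sqrt D$ term in Theorem 1.2 is necessary. The three theorems are proved in Sections 2, 3 and 4. The techniques we borrow are credited in the overview of each section.

## 2 Near-Linear Lower Bound

**Notation.** We write $[m]=\{1,\dots,m\}$, and logarithms are binary. A *tournament* on a set orients each of its pairs. In a *blackboard protocol*, players with private inputs write bits that everyone sees. The transcript determines who writes next and, at the end, whether the protocol accepts.

### 2.1 Overview

A pair of d2-neighbors may be joined by one 2-path that is known only on the first node's side of a cut, and by another that is known only on the second node's side. Suppose that each side knows about half of the pairs. If the two halves are complementary, the nodes form a clique. If they nearly coincide, the degree is about half as large. Counting paths does not distinguish these cases.

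Deterministic estimation of the size of a union is known to be hard [AMS99]. That fact is not enough here, because $D$ is a *maximum* degree. A protocol can inspect any single vertex cheaply, and may give up as soon as it finds one of high degree. An adversary must therefore end with an input in which every vertex has low degree, while keeping a large clique possible until the protocol stops.

We use the thickness method of Raz and McKenzie [RM99]. Loff and Mukhopadhyay [LM19] developed lifting for equality gadgets, and Chattopadhyay, Koucký, Loff and Mukhopadhyay [CKLM19] treated gap-Hamming gadgets. We borrow ideas from both: keeping a large family of equal inputs, and hitting dense sets with random Hamming balls.

In those works, different gadgets have disjoint inputs. Ours overlap, since each pair belongs to two vertices, so lowering one degree causes errors at other vertices. We control these errors by letting the players name the vertices at which errors accumulate.

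### 2.2 Reduction from a Communication Game

Fix $k\ge2$ and let $\delta=1/k$. Let $m$ be a multiple of $k$, and partition $[m]$ into parts $X_1,\dots,X_k$ of size $\delta m$. There are $k$ players, and player $i$ holds a tournament $T_i$ on $[m]$.

The input defines a graph $H$ on $[m]$. Distinct vertices $x\in X_i$ and $y\in X_j$ are adjacent if

$$i=j,\qquad\text{or}\qquad x\to y\text{ in }T_i,\qquad\text{or}\qquad y\to x\text{ in }T_j.$$

An input is *light* if $\Delta(H)\le(\frac12+6\delta)m$. It is *heavy* if $H$ has a clique on at least $(1-\delta)m$ vertices. The following lemma is the heart of the argument, and is proved in Section 2.4.

**Lemma 2.1.** *For fixed $k$ and $m\to\infty$, every deterministic blackboard protocol that accepts all light inputs and rejects all heavy inputs writes $\Omega(m^2)$ bits in the worst case.*

*Proof of Theorem 1.1.* Let $k=\lceil40/\epsilon\rceil$ and $t=k^2$, so that $km=\delta tm$. Let $m$ be the largest multiple of $k$ with $(\frac12+8\delta)tm\le D$. For large $D$ we have $D\le(\frac12+9\delta)tm$. Since $\epsilon/2\ge20\delta$,

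$$(2-\epsilon)D\le(1-\epsilon/2+18\delta)tm<(1-\delta)tm.\tag{1}$$

Given an input of the game, we build a network $G$ from the following pieces.

- Each $x\in[m]$ has $t$ *copies*.
- For each $i$, a *hub* $h_i$ is adjacent to all copies of the vertices in $X_i$.
- For each $i$ and each $y\notin X_i$, a *relay* $r_{i,y}$ is adjacent to all copies of $y$. It is also adjacent to all copies of those $x\in X_i$ with $x\to y$ in $T_i$.
- A path has its $(2i)$-th node adjacent to $h_i$, for each $i$. Its last node is adjacent to one leaf of a star with $D-2$ leaves.

There are $tm$ copies and at most $km$ hubs and relays, which is at most $2D$ nodes together. We choose the length of the path so that $G$ has $n$ nodes. The path then has more than $D$ nodes. For every input, $G$ is connected and bipartite, and has maximum degree $D-2$.

Copies of $x$ and $y$ have a common neighbor exactly when $x=y$ or $xy\in E(H)$. Hence, on a light input, a copy has at most

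$$t(\Delta(H)+1)+km+1\le(\tfrac12+8\delta)tm\le D$$

d2-neighbors. A hub, relay or path node has at most $2\delta tm+t+6\le D$. The leaf attached to the path has exactly $D$, and the other star nodes have fewer. Thus $\Delta(G^2)=D$ on light inputs.

On a heavy input, at least $(1-\delta)tm$ copies pairwise share a hub or relay. By (1), they cannot all receive different colors.

Consider an $R$-round algorithm. Player $i$ simulates the copies of $X_i$, the hub $h_i$ and the relays $r_{i,y}$. Player 1 also simulates the path and the star. Identifiers are fixed in advance. Every edge that depends on $T_i$ joins two nodes of player $i$, so each player knows the neighborhoods of its nodes. At most $ktm$ edges join nodes of different players.

The players simulate $R$ rounds with the parameters $n$, $\Delta=D-2$ and $D$, writing all messages on these edges on the blackboard. They enforce the time and message limits even if the input is not light. Next they write the colors of all copies. Finally, each player announces whether one of its hubs or relays is adjacent to two copies of the same color. They accept if every copy has a color from the palette and no clash is announced.

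This protocol accepts light inputs and rejects heavy inputs. It writes $O((R+1)m\log n)$ bits. As $m=\Theta(D)$, Lemma 2.1 gives $R+1=\Omega(D/\log n)$. ∎

### 2.3 Thick Families of Tournaments

Let $F$ be a nonempty family of tournaments on a set $W\subseteq[m]$. For $v\in W$, let $F-v$ be the family of their restrictions to $W\setminus\{v\}$.

For $z\in F-v$, the *$v$-fiber* of $z$ is the set of orientations of the $|W|-1$ pairs at $v$ that extend $z$ to a member of $F$. Its *density* is its size divided by $2^{|W|-1}$. The family is *$\alpha$-thick* if all its fibers, for all $v\in W$, have density at least $\alpha$.

Define the *deficiency* of $F$ and the *loss* at $v$ by

$$\operatorname{def}(F)=\binom{|W|}2-\log|F|,\qquad \operatorname{loss}_v(F)=\operatorname{def}(F)-\operatorname{def}(F-v).$$

Both are nonnegative. The average density of the $v$-fibers is $2^{-\operatorname{loss}_v(F)}$. The next lemma adapts the basic properties of thickness from [RM99] to tournaments.

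**Lemma 2.2.**

1. *Passing to a subfamily of size at least $|F|/p$ increases the deficiency and each loss by at most $\log p$.*
2. *If all losses are at most $\lambda$, then $F$ has a $2^{-\lambda}/(2m)$-thick subfamily of size at least $|F|/2$.*
3. *If $F$ is $\alpha$-thick, then so is $F-v$.*

*Proof.* **1.** We have $\operatorname{loss}_v(F)=|W|-1+\log|F-v|-\log|F|$. The term $\log|F|$ drops by at most $\log p$, and $|F-v|$ does not grow.

**2.** While some nonempty fiber has density below $2^{-\lambda}/(2m)$, delete the corresponding members of the family. Each fiber is emptied at most once. The deletions caused by $v$-fibers therefore number at most

$$|F-v|\cdot2^{|W|-1-\lambda}/(2m)\le|F|/(2m).$$

Summing over $v$ gives the claim.

**3.** Let $u\ne v$. Take $z'\in F-v$ and an extension $z\in F$. Every member of the $u$-fiber through $z$ gives a member of the $u$-fiber through $z'$, by forgetting the pair $uv$. This map is at most two-to-one, and the number of possible orientations halves. So the density does not decrease. ∎

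### 2.4 Proof of Lemma 2.1

Set $\beta=\delta^2$, $\gamma=\delta^5$ and $\eta=\gamma^2/4$, and let $m$ be large in terms of $k$. Suppose that a protocol always writes at most $C=\beta\eta m^2/4$ bits. We find a light input and a heavy input with the same transcript.

**The target graph.** For each $i$, fix a linear order of $[m]$ in which $X_i$ comes first. Let $E_i(T)$ be the set of pairs that the tournament $T$ orients forward in this order. For $x\in X_i$ and $y\in X_j$ with $i\neq j$,

$$xy\in E(H)\iff xy\in E_i(T_i)\cup E_j(T_j).\tag{2}$$

Let $Z$ be a uniformly random graph on $[m]$, which we reveal gradually. A pair is an *$i$-error* of $T$ if it lies in exactly one of $E_i(T)$ and $E(Z)$. Our goal is an input with few errors at every vertex.

**The state.** We remove the vertices one at a time, and call the remaining ones *free*. The *row* of a removed vertex consists of its pairs to the vertices that were still free when it was removed. At the start of each step, exactly the rows of removed vertices have been revealed in $Z$.

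We maintain sets $S_1,\dots,S_k$ of tournaments on $[m]$, which only shrink, and a nonempty family $F$ of tournaments on the set $W$ of free vertices. They satisfy three invariants.

- **(I1)** For every $i$, every member of $F$ extends to a member of $S_i$.
- **(I2)** Every $T\in S_i$ has at most $\gamma m$ $i$-errors in the row of each removed vertex.
- **(I3)** $\operatorname{loss}_v(F)\le\eta m+1$ for all $v\in W$.

Initially $W=[m]$, and $F$ and all $S_i$ contain every tournament.

A step begins with a question. Each player's answer is a function of its own tournament and of the history so far. There are at most $p\le(m+1)^k$ possible tuples of answers.

> **Procedure** Step
>
> 1. For each $z\in F$, fix an extension in every $S_i$. These extensions give a tuple of answers. Select the most frequent tuple, and let $F_1\subseteq F$ consist of the members that give it. Restrict each $S_i$ to the tournaments that give the selected answer.
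> 2. Choose a $2^{-2\eta m}$-thick subfamily $F_2\subseteq F_1$ with $|F_2|\ge|F_1|/2$.
> 3. Optionally remove one free vertex, the *lead* of the step. Then, while some free vertex has loss above $\eta m$, remove it; these removals are *forced*. Each removal replaces the current family by its restriction to the free vertices. Call the resulting family $F_3$.
> 4. Reveal the rows of the newly removed vertices. Restrict each $S_i$ to the tournaments that satisfy (I2). The new $F$ consists of the members of $F_3$ that still extend to every $S_i$.

The family $F_2$ exists by (I3) and Lemma 2.2(1, 2), because $\eta m+1+\log p+\log(2m)\le2\eta m$. The step *succeeds* if the new $F$ contains at least half of $F_3$. We abort if a step fails.

**Lemma 2.3.** *Conditioned on any history, a step fails with probability at most $2kme^{-2\eta m}$. A successful step preserves the invariants. If it makes $f$ forced removals, it increases the deficiency by at most $\log p+2-f\eta m$.*

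*Proof.* Let $v_1,\dots,v_s$ be the vertices removed in the step, in order. They and the intermediate families are determined before their rows are revealed. By Lemma 2.2(3), all the intermediate families are $2^{-2\eta m}$-thick.

Fix $z\in F_3$ and a player $i$. We extend $z$ to $v_s,v_{s-1},\dots,v_1$ in turn, staying inside the intermediate families. At $v_j$, the available orientations of its row form a fiber of density at least $2^{-2\eta m}$. We choose one with the fewest $i$-errors, breaking ties by a fixed rule.

This fiber depends only on the history and on the rows of $v_{j+1},\dots,v_s$ in $Z$. The row of $v_j$ is disjoint from those rows. Hence its unique orientation without $i$-errors is uniformly random and independent of the fiber. By Lemma A.2, the chosen orientation has at most $2\sqrt\eta\,m=\gamma m$ errors, except with probability $e^{-2\eta m}$.

If this holds for all $j$, we reach a member of $F_2$. It has an extension in the set $S_i$ left by item 1, and that extension survives item 4. A union bound over $i$ and $j$ shows that $z$ is lost with probability at most $kme^{-2\eta m}$. Markov's inequality gives the stated failure probability.

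Invariants (I1) and (I2) hold by construction. All losses of $F_3$ are at most $\eta m$, so success and Lemma 2.2(1) give (I3). Finally, items 1, 2 and 4 add at most $\log p$, $1$ and $1$ to the deficiency. No removal increases it, and each forced removal decreases it by more than $\eta m$. ∎

**The two stages.** In the *first stage*, we run one step for each bit of the protocol. The question asks the next speaker for its bit, so $p=2$. These steps have no lead. When the protocol ends, all inputs in $S_1\times\dots\times S_k$ have the same transcript.

In the *second stage*, we run steps until no vertex is free. A free vertex $y$ is *urgent* for player $i$ if that player's tournament has at least $\beta m$ $i$-errors between $y$ and removed vertices. The question asks every player to name its smallest urgent vertex, or to say that it has none. Thus $p=(m+1)^k$. The lead is a named vertex if there is one, and an arbitrary free vertex otherwise. This stage has at most $m$ steps.

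By Lemma 2.3, all of the at most $C+m$ steps succeed with probability $1-o(1)$. By Proposition A.1, $\Delta(Z)\le(\frac12+\delta)m$ with probability at least $1-me^{-2\delta^2m}$. Fix an outcome of $Z$ for which both events hold.

Let $Q$ be the total number of forced removals. The deficiency starts at zero and is never negative, so

$$Q\eta m\le3C+m\big(k\log(m+1)+2\big)\le\beta\eta m^2.$$

Hence $Q\le\beta m$.

**A heavy input.** At the end of the first stage, $|W|\ge m-Q\ge(1-\delta)m$. Take any $z\in F$ and extend it to a member of every $S_i$. The resulting tournaments agree on $W$. For $x\in X_i\cap W$ and $y\in X_j\cap W$, we therefore have $x\to y$ in $T_i$ or $y\to x$ in $T_j$. So $W$ is a clique of $H$, and the input is heavy.

**A light input.** At the end of the second stage, the sets $S_i$ are nonempty by (I1). Choose any $T_i\in S_i$ for each $i$. This input gives the selected answer to every question of both stages.

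Call an $i$-error of $T_i$ at $y$ *early* if its other endpoint was removed before $y$. Let $B$ be the set of vertices that have at least $\beta m$ early $i$-errors for some $i$. Every vertex named in the second stage belongs to $B$. By (I2), $T_i$ has at most $\gamma m^2$ $i$-errors in total, and each is early at exactly one endpoint. Thus

$$|B|\le k\gamma m/\beta=\beta m.$$

Fix $y$ and $i$, and list the early $i$-errors $vy$ in the order in which the vertices $v$ were removed. Consider one that comes after the first $\lceil\beta m\rceil$. Either the removal of $v$ was forced, or $v$ was the lead of a step. In the latter case, $y$ was already urgent for player $i$ at the start of that step. Some vertex was therefore named, so the lead was a named vertex, and $v\in B$.

Adding the errors in the row of $y$ itself, the number of $i$-errors at $y$ is at most

$$\lceil\beta m\rceil+Q+|B|+\gamma m\le4\beta m.$$

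By (2), every edge of $H$ at $y$ lies inside the part of $y$, or belongs to $Z$, or is an error of some player. Therefore

$$\deg_H(y)\le\delta m+(\tfrac12+\delta)m+4k\beta m=(\tfrac12+6\delta)m.$$

The input is light, and it has the same transcript as the heavy input above. This proves Lemma 2.1. ∎

## 3 Sublinear Distance-2 Coloring with $2D+1$ Colors

### 3.1 Overview

Let $N[x]$ be the closed neighborhood of $x$ in $G$. Distinct nodes $x,y$ are d2-neighbors exactly when $N[x]\cap N[y]\neq\emptyset$, and any node of this intersection can compare their colors. As in the virtual graphs of [FHN24], we specify which nodes are responsible for each pair.

**Definition 3.1.** A *handler assignment* gives every node $r$ a set $P_r$ of pairs from $N[r]$, known to $r$, such that every edge of $G^2$ lies in some $P_r$. We say that $r$ *handles* these pairs. The multigraph $M$ on $V$ has one edge $xy$ for each handler of $\{x,y\}$.

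The degrees in $M$ are easy to compute, since each handler can report its own share. The next lemma, proved in Section 4, says that they also determine a palette that we can reach quickly.

**Lemma 3.2.** *Suppose that a handler assignment is given, and that each node $v$ has a list $L_v$ of more than $\deg_M(v)$ colors, each of $\ell=O(\log n)$ bits. Then a d2-coloring from the lists can be computed deterministically in $O(\ell^5\log^3n)$ rounds.*

By Theorem 1.1 and Lemma 3.2, giving every pair a single handler takes near-linear time in the worst case. We show that allowing two handlers is much cheaper.

The reason is that a node can remove duplicates among the pairs that are reported to it, without consulting the other endpoints. Reporting all 2-paths would take too long, so we first filter them. Each node tells each of its relays about the $\sqrt D$ relays that precede it. After this filter, half of the node's relays have few enough pairs to report them all, and we repeat on the other half.

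### 3.2 Algorithm Description

Let $\tau=\lceil\sqrt D\rceil$. Each node $x$ maintains a set $A_x$ of *active relays*, sorted by identifier. Initially $A_x=N[x]$ and $d=D+1$. A pair $\{x,y\}$ is *open* if $A_x\cap A_y\ne\emptyset$.

> **Algorithm** TwoHandlers
>
> While $d>\tau$:
>
> 1. Each $x$ sends to each $r\in A_x$ the $\tau$ members of $A_x$ that immediately precede $r$, or all preceding members if there are fewer.
> 2. Each $r$ considers the pairs $\{x,y\}$ with $r\in A_x\cap A_y$. It *keeps* a pair in this iteration if the two lists it received from $x$ and $y$ are disjoint.
> 3. If $r\in A_x$ keeps at most $6\tau$ pairs containing $x$, it *reports* them to $x$, and $x$ deletes $r$ from $A_x$.
> 4. Set $d\leftarrow d/2$.
>
> After the loop:
>
> 5. Each $x$ sends $A_x$ to all of $N[x]$. For each distinct pair ever reported to it, $x$ *nominates* one relay that reported the pair to it.
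> 6. An open pair $\{x,y\}$ is handled by the smallest node of $A_x\cap A_y$. Any other pair is handled by the relays nominated for it.

### 3.3 Correctness

**Lemma 3.3.** *TwoHandlers runs in $O(\sqrt D\log D)$ rounds and gives every edge of $G^2$ one or two handlers.*

*Proof.* We first show that $|A_x|\le d$ whenever the loop condition is tested. This holds initially, since $\Delta\le D$.

Consider an iteration and an open pair $\{x,y\}$ with common active relays $r_1<\dots<r_s$. Suppose that $r_j$ keeps the pair, where $j\ge2$. Then $r_{j-1}$ is missing from one of the two lists sent to $r_j$. Hence the positions of $r_{j-1}$ and $r_j$ differ by more than $\tau$ in $A_x$ or in $A_y$. In each of the two sets, this happens for at most $d/\tau$ values of $j$. So the pair is kept by at most $1+2d/\tau\le3d/\tau$ relays.

The node $x$ lies in at most $D$ edges of $G^2$. Counted with multiplicity, its relays thus keep at most $3dD/\tau\le3d\tau$ pairs containing $x$. A relay stays in $A_x$ only if it keeps more than $6\tau$ of them. At most $d/2$ relays stay, as claimed.

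Next, every edge of $G^2$ is at all times either open or already reported to one of its endpoints. Indeed, all edges start open. The relay $r_1$ always keeps an open pair, since a common entry of its two lists would be a smaller common active relay. It can therefore leave $A_x$ or $A_y$ only after reporting the pair.

At the end, an open pair has exactly one handler. Any other edge has at least one nomination, and at most one from each endpoint. A relay can tell which case applies, because it receives $A_x$ and $A_y$ in Step 5.

There are $O(\log D)$ iterations, and each sends $O(\tau)$ identifiers over each edge. Step 5 also takes $O(\tau)$ rounds. At that point $|A_x|\le\tau$, and each relay has reported to $x$ at most once, so it receives at most $6\tau$ nominations from $x$. ∎

*Proof of Theorem 1.2.* After TwoHandlers, $\deg_M(v)\le2D$ for every $v$. Apply Lemma 3.2 with $L_v=\{1,\dots,2D+1\}$ and $\ell=O(\log D)$. ∎

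## 4 Polylogarithmic Time Deterministic Coloring

We first derive Theorem 1.3 from Lemma 3.2. The rest of the section proves that lemma.

*Proof of Theorem 1.3.* **1.** Let every node handle all pairs of its immediate neighbors. In addition, let every edge of $G$ be handled by its smaller endpoint. Then $\deg_M(v)\le\Delta(\Delta-1)+\Delta=\Delta^2$, and Lemma 3.2 applies with $\ell=O(\log\Delta)$.

**2.** We remove duplicate paths as in [BG23]. In $O(\Delta)$ rounds, each node sends its neighborhood to all its neighbors. The pair $\{x,y\}$ is then handled by the smallest node of $N[x]\cap N[y]$. Now $M=G^2$, and Lemma 3.2 applies with $\ell=O(\log D)$. ∎

### 4.1 Overview

The routine combines known ideas. Nodes choose their colors bit by bit while controlling a potential, as in Bamberger, Kuhn and Maus [BKM20]. They do not know which colors are available. We therefore use the additive lower bound on the number of available colors that Assadi, Chakrabarti, Ghosh and Stoeckl [ACGS23] used for streaming, together with their potential.

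The choices are scheduled by a weighted defective coloring [Kuh09, KS18], in the manner of Ghaffari and Kuhn [GK21]. Related rounding on multigraphs with handlers appears in [FGGKR23, FHN24]. What matters here is that every quantity a node needs is a sum over its edges in $M$, so each handler can send its contribution as a single number.

### 4.2 Algorithm Description

The algorithm runs in phases. Let $U$ be the set of uncolored nodes at the start of a phase. For $v\in U$ and a bit string $s$ of length at most $\ell$, let

$$a_v(s)=\#\{\text{colors in }L_v\text{ with prefix }s\}-\#\{\text{edges of }M\text{ from }v\text{ to nodes whose color has prefix }s\}.$$

Then $a_v(s)=a_v(s0)+a_v(s1)$ whenever $|s|<\ell$. For the empty string, $a_v(s)$ exceeds the number of edges of $M$ from $v$ to $U$. If $|s|=\ell$ and $a_v(s)\ge1$, then $a_v(s)=1$, the color $s$ lies in $L_v$, and no d2-neighbor of $v$ has it.

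Each $v\in U$ maintains a prefix $s_v$ with $a_v(s_v)\ge1$. All prefixes have the same length. An edge $uv$ of $M[U]$ is *tied* if $s_u=s_v$. The weight of a tied edge and the potential are

$$w(uv)=\frac1{a_u(s_u)}+\frac1{a_v(s_v)},\qquad\Phi=\sum_{uv\text{ tied}}w(uv),$$

where parallel edges count separately.

> **Algorithm** Color-Phase
>
> 1. Start with empty prefixes, and run Fix-Bit $\ell$ times.
> 2. The nodes of $U$ with at most five tied edges compute a maximal independent set in the graph of tied edges among them. Each member $v$ adopts the color $s_v$.

Let $\rho=1/(4\ell)$. A bit $b$ is *allowed* for $v$ if $a_v(s_vb)\ge\rho\,a_v(s_v)$. Since the values are integers, appending an allowed bit preserves $a_v(s_v)\geq1$.

Let $\sigma_v$ be the sum of $a_v(s_vb)$ over the allowed bits. By additivity, at least one bit is allowed, and $\sigma_v\ge(1-\rho)a_v(s_v)$.

During Fix-Bit, each $v\in U$ holds a distribution $\pi_v$ on its allowed bits. A tied edge $uv$ with common prefix $s$ has *cost*

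$$\operatorname{cost}(uv)=\sum_{b}\pi_u(b)\pi_v(b)\left(\frac1{a_u(sb)}+\frac1{a_v(sb)}\right),$$

where $b$ ranges over the bits allowed for both endpoints.

Let identifiers have $\kappa=O(\log n)$ bits, and fix a prime $q$ with $\kappa/\rho^2\le q\le2\kappa/\rho^2$. Let $g_v$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of the identifier of $v$. Two such polynomials agree on fewer than $\kappa$ points.

> **Algorithm** Fix-Bit
>
> 1. Each $v\in U$ sets $\pi_v(b)=a_v(s_vb)/\sigma_v$ for its allowed bits.
> 2. Each $v\in U$ picks $\alpha_v\in\mathbb F_q$ to minimize the weight of its tied edges $uv$ with $g_u(\alpha_v)=g_v(\alpha_v)$. Its *class* is $(\alpha_v,g_v(\alpha_v))$.
> 3. Go through the $q^2$ classes in order. Each $v$ in the current class concentrates $\pi_v$ on one allowed bit. It chooses the bit that minimizes the total cost of its tied edges to other classes.
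> 4. Each $v\in U$ appends its chosen bit to $s_v$.

Both minimizations are carried out up to an additive error of $\rho^2$.

**Complexity.** Nodes keep their immediate neighbors informed of their colors, prefixes, the two values $a_v(s_vb)$, their classes and their chosen bits. A handler can then evaluate its contribution to any sum required above.

Counts are sent exactly. Contributions to weights and costs are rounded to multiples of $\rho^2/(2n)$ and fit in $O(\log n)$ bits. A node receives at most $n$ contributions to a sum, so the sum is accurate to within $\rho^2/2$, as required.

Step 2 takes $O(q)$ rounds and Step 3 takes $O(q^2)=O(\ell^4\log^2n)$ rounds. The independent set in Color-Phase is computed on a graph of maximum degree five, which takes $O(\log^*n)$ rounds [Lin92]. Its messages pass through the handlers with constant congestion, because each edge of $G$ serves only tied edges incident to its own endpoints. A phase thus takes $O(\ell^5\log^2n)$ rounds.

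### 4.3 Correctness

**Lemma 4.1.** *Fix-Bit changes the potential from $\Phi$ to at most $(1+3\rho)\Phi+\rho|U|$.*

*Proof.* After Step 3, every distribution is concentrated on one bit, and the total cost equals the new potential. We bound this cost separately for edges between classes and edges inside classes.

After Step 1, each tied edge satisfies

$$\operatorname{cost}(uv)=\sum_b\left(\frac{\pi_v(b)}{\sigma_u}+\frac{\pi_u(b)}{\sigma_v}\right)\le\frac1{\sigma_u}+\frac1{\sigma_v}\le(1+2\rho)w(uv).$$

The total cost of the edges between classes is affine in each $\pi_v$, so the best allowed bit does not increase it. Nodes that decide simultaneously share no such edge. Allowing for the additive errors, the final cost of these edges is at most $(1+2\rho)\Phi+\rho^2|U|$.

Let $w(v)$ be the total weight of the tied edges at $v$. Averaged over $\mathbb F_q$, the quantity minimized in Step 2 is at most $(\kappa/q)w(v)\le\rho^2w(v)$. The value that $v$ attains is therefore at most $\rho^2w(v)+\rho^2$.

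A tied edge inside a class is counted in this value at both endpoints. Since $\sum_vw(v)=2\Phi$, these edges have total weight at most $\rho^2\Phi+\rho^2|U|/2$. By the definition of allowed bits, the cost of an edge never exceeds $1/\rho$ times its weight. So their final cost is at most $\rho\Phi+\rho|U|/2$.

Adding the two bounds and using $\rho\le1/2$ proves the lemma. ∎

*Proof of Lemma 3.2.* At the start of a phase, each $v\in U$ has fewer than $a_v(s_v)$ tied edges, so $\Phi\le|U|$. By Lemma 4.1 and induction, $\Phi\le(1+4\rho)^j|U|$ after $j$ bits. After all $\ell$ bits, $\Phi\le e|U|<3|U|$.

At that point every $a_v(s_v)$ equals 1, so $\Phi$ is the sum of the degrees in the multigraph of tied edges. At least half of the nodes of $U$ therefore have at most five tied edges. The maximal independent set contains at least $|U|/12$ nodes.

Its members adopt colors from their lists that no previously colored d2-neighbor has. No two of them conflict, since d2-neighbors with equal prefixes are joined by a tied edge. Hence $O(\log n)$ phases color all nodes, in $O(\ell^5\log^3n)$ rounds in total. ∎

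## A Concentration Bounds

We use the bounded differences inequality in the following form.

**Proposition A.1** ([McD89])**.** *Let $X$ be uniform in $\{0,1\}^u$, where $u\ge1$. Suppose that changing one coordinate changes $f$ by at most 1. Then for every $a\ge0$, each of $\Pr[f(X)\ge\mathbb Ef+a]$ and $\Pr[f(X)\le\mathbb Ef-a]$ is at most $e^{-2a^2/u}$.*

**Lemma A.2.** *Let $u\le m$, and let $A\subseteq\{0,1\}^u$ have density at least $2^{-2\eta m}$. A uniformly random point has Hamming distance more than $2\sqrt\eta\,m$ from $A$ with probability at most $e^{-2\eta m}$.*

*Proof.* The case $u=0$ is trivial. Otherwise, let $f$ be the distance to $A$. The lower tail gives

$$e^{-2\eta m}\le\Pr[f=0]\le e^{-2(\mathbb Ef)^2/m},$$

so $\mathbb Ef\le\sqrt\eta\,m$. Now apply the upper tail with $a=\sqrt\eta\,m$. ∎
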